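# Undecidability of Approximate Design in Statistical Learning Control of Uncertain Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms replace the worst-case requirements of robust control by requirements that need only hold approximately and for most plants. This paper shows that, when the structure of the controller is left free, the relaxed problem is undecidable. Fix any $\eta>0$. No algorithm can separate uncertain plants for which one linear periodic controller always has $L_2$ gain at most $\eta$ from those for which every linear or smooth nonlinear controller has gain above $1/\eta$ with probability greater than $1-\eta$. The plants are linear, stable, finite-dimensional and time-invariant, and their number depends only on $\eta$. For worst-case design, five plants suffice. The proof relates controllers that modulate their measurements to entangled strategies in nonlocal games, and then applies the theorem $\mathsf{MIP}^*=\mathsf{RE}$.

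**keywords:** Statistical Learning, Robust Control, Periodic Controllers, Decidability theory, Nonlocal games.

## 1 Introduction

Many controller design problems are computationally hard [2], including static output feedback stabilization [3, 4]. Probabilistic methods respond by asking for less. The uncertain parameters are given a distribution, the worst-case cost is replaced by its mean, and the answer is required to have only accuracy $\varepsilon$ and confidence $1-\delta$ [5, 6, 7]. Koltchinskii, Abdallah, Ariola, Dorato and Panchenko [1] showed how to choose the number of sampled plants in such a scheme by a stopping time. They also observed that passing from hard to soft requirements sidesteps the complexity, and even the undecidability, of the original problems.

The guarantees in [1, 5] involve a third relaxation, however. The sampled controller is compared only with controllers outside an exceptional set of measure $\alpha$. As pointed out in [1], its cost may be far from the true minimum, and better minimization methods are proposed there as the next step. Can any method remove the level $\alpha$? In other words, given unlimited time, can one determine roughly how well an uncertain linear plant can be controlled most of the time?

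We show that one cannot, if the minimum is taken over controllers of unrestricted order that may be time-varying or smoothly nonlinear. Such controllers are natural here, since under parametric uncertainty they can outperform linear time-invariant (LTI) ones [8, 9]. For the normalized gain used as a cost in [1], which lies in $[0,1]$, it is undecidable whether the minimal risk is close to $0$ or close to $1$. Consequently, no algorithm attains any accuracy better than the trivial value $1/2$.

The proof uses three published results: the theorem $\mathsf{MIP}^*=\mathsf{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [10], the parallel repetition theorem of Yuen [11], and the density Hales–Jewett theorem of Furstenberg and Katznelson [12]. The idea of amplifying a gap with the last of these is due to Verbitsky [13]. Our controllers are versions of the $N$-path filters of Franks and Sandberg [14]. Four of our plants encode a Kronecker pencil, as in the four-subspace problem [15], and the fifth is a linear fractional realization of a list of polynomials [16]. The main new step is to extract an entangled strategy from an arbitrary controller, with errors that do not depend on its order or bandwidth.

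Section 2 states the theorems and gives the construction. Section 3 draws consequences for design algorithms, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 Undecidability of the Relaxed Design Problem

A *plant* $G$ is a system

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,\qquad x(0)=0,$$

with rational matrices. Here $w$ is the disturbance, $u$ the control, $z$ the regulated output and $y$ the measurement. The plant is *stable* if $A$ is Hurwitz.

**Definition 1** A *linear controller* is a causal linear map $y\mapsto u$ that is bounded on $L_2(0,T)$ for every finite $T$. A *smooth controller* is a finite-dimensional system
$$\dot\zeta=F(t,\zeta,y),\qquad u=H(t,\zeta,y),\qquad \zeta(0)=\zeta_0,$$
where $F$, $H$ and their first derivatives in $(\zeta,y)$ are continuous. A *modulated controller* is a finite-dimensional system
$$\dot\zeta=A_c\zeta+B_c(t)y,\qquad u=C_c(t)\zeta,\qquad \zeta(0)=0,$$
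where $A_c$ is Hurwitz and the entries of $B_c$ and $C_c$ are trigonometric polynomials with a common period.

The *gain* $\gamma(G,K)$ is the least constant such that, for every bounded piecewise continuous $w\in L_2(0,\infty)$, the closed loop has a solution on $[0,\infty)$ and $\|z\|\le\gamma(G,K)\|w\|$. It is infinite if there is no such constant. For a stabilizing LTI controller it is the closed-loop $H_\infty$ norm.

**Definition 2** Let $\mathcal Y$ be any class of linear or smooth controllers that contains all modulated controllers. For an uncertain plant $G(X)$, the *risk* and the *minimal risk* are
$$R(K):=\mathbb E\,\frac{\gamma(G(X),K)}{1+\gamma(G(X),K)},\qquad R^*:=\inf_{K\in\mathcal Y}R(K),$$
where the fraction is $1$ if the gain is infinite.

One may also assign cost $1$ to internally unstable loops, as in [1]. This does not affect the results.

**Theorem 1** *For every $\eta\in(0,1)$ there are an integer $k$ and an algorithm that converts a Turing machine $\mathfrak M$ into stable plants $G(X)$, $X\in\{1,\dots,5\}^k$, with the following properties when $X$ is uniformly distributed.*

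1. *If $\mathfrak M$ halts, one modulated controller $K$ exponentially stabilizes every $G(X)$ and satisfies $\gamma(G(X),K)\le\eta$ for every $X$.*
2. *If $\mathfrak M$ does not halt, every linear or smooth controller $K$ satisfies*
$$\mathbb P\{\gamma(G(X),K)\le1/\eta\}<\eta .$$

*In particular, $R^*\le\eta$ in the first case and $R^*\ge1-2\eta$ in the second.*

The worst-case version needs only five plants.

**Theorem 2** *There is an algorithm that converts a Turing machine $\mathfrak M$ and an integer $M\ge1$ into stable plants $G_1,\dots,G_5$ with the following properties.*

1. *If $\mathfrak M$ halts, one modulated controller exponentially stabilizes all five with gain at most $1$.*
2. *If $\mathfrak M$ does not halt, every linear or smooth controller has gain greater than $M$ on at least one of them.*

**Proofs:** Given in the Appendix.

The plants are built from a two-player game.

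**Definition 3** A *game* consists of finite sets $\mathcal I$ of questions and $\mathcal A$ of answers, a rational distribution $\mu$ on $\mathcal I^2$, and a set of *winning* tuples $(i,j,a,b)\in\mathcal I^2\times\mathcal A^2$. A tuple is *forbidden* if it is not winning and $\mu(i,j)>0$. A *strategy* of dimension $d$ consists of complex $d\times d$ matrices $Z,U_{ia},V_{jb}$ with
$$\|Z\|_{HS}=1,\qquad \sum_aU_{ia}^*U_{ia}=I,\qquad\sum_bV_{jb}V_{jb}^*=I,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Its winning probability is
$$\sum_{(i,j,a,b)\text{ winning}}\mu(i,j)\,\|U_{ia}ZV_{jb}\|_{HS}^2 .$$
The strategy is *perfect* if this equals $1$. The supremum over all strategies of all finite dimensions is the *entangled value* $\mathrm{val}^*$.

This is the usual definition, with the shared state in $\mathbb C^d\otimes\mathbb C^d$ written as the matrix $Z$.

Let $\Lambda$ denote the lag $1/(s+1)$, applied to each component of a signal.

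**Algorithm 1** Given:

- a game, and
- an integer $M\ge1$.

1. Put $r=1+2|\mathcal I|(|\mathcal A|+1)$. Partition an $r\times r$ matrix $W$ of noncommuting variables so that its diagonal blocks are a $1\times1$ block $Z$ and, for every question $i$, a column $U_i$, a row $U_i'$, a row $V_i$ and a column $V_i'$. These rows and columns are indexed by $\mathcal A$.

2. Form the following *tests*:
$$Z-\sum_aU'_{ia}U_{ia}Z\qquad(i\in\mathcal I),\tag{1}$$
$$Z-\sum_bZV_{jb}V'_{jb}\qquad(j\in\mathcal I),\tag{2}$$
$$U_{ia}ZV_{jb}\qquad((i,j,a,b)\text{ forbidden}),\tag{3}$$
$$Z\Lambda^2-\Lambda^6.\tag{4}$$

3. Choose $\ell=2m+1\ge3$ at least as large as the total number of occurrences of variables in the monomials of the tests. Let $u$ and $y$ each consist of $\ell$ *ports* of $r$ scalar channels. Write $u^+,y^+$ for the first $m+1$ ports and $u^-,y^-$ for the last $m$. Put $\xi=\Lambda u$.

4. For $G_1,\dots,G_4$, define the measurement and an error signal $e$ as follows. In $(w,0)$ and the similar expressions, $0$ stands for one zero port.

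   | Plant | $y^+$ | $y^-$ | $e$ |
   |---|---|---|---|
   | $G_1$ | $w$ | $0$ | $u^-$ |
   | $G_2$ | $0$ | $w$ | $u^+$ |
   | $G_3$ | $(w,0)$ | $w$ | $u^+-(u^-,0)$ |
   | $G_4$ | $(0,w)$ | $w$ | $u^+-(0,u^-)$ |

5. For $G_5$, let $w$ be scalar. Give each occurrence of a variable $W_{pq}$ its own port. Call channel $q$ of that port its input, and channel $p$ its output. Wire each monomial from right to left:
   - The input of its rightmost variable receives $w$, or $\Lambda^2w$ in test (4).
   - The input of each other variable receives the output component of $\xi$ belonging to the variable immediately to its right.
   - The monomial returns the output component of $u$ belonging to its leftmost variable. The term $\Lambda^6$ returns $\Lambda^5w$.

   All other components of $y$ are zero. For each test, $e$ has one component, namely the signed sum of the signals returned by its terms.

6. Put $L=6M$ and $N=10^6|\mathcal A|\,\ell^4rL^7$. The regulated output of $G_\sigma$ is
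$$z=(c_\sigma\xi,\;Ne),\qquad c_1=\dots=c_4=\tfrac16,\qquad c_5=\tfrac1{128\ell}.$$

These plants have rational realizations with all eigenvalues at $-1$. They can be padded to have equal dimensions.

The first four plants force the controller to be close to $\ell$ identical copies of one controller $K$. The fifth then evaluates the tests at $W=\Lambda K$. Because $e$ is read from $u$, ahead of the last lag, a small gain from $w$ to $e$ makes each test small in *Hilbert–Schmidt* norm. This allows the block $Z$ to serve as an entangled state. In the other direction, a controller that uses $d$ carrier frequencies can realize $d\times d$ matrices on one scalar channel, so the plant data need not depend on $d$.

### Comparison with Earlier Results

For a single LTI plant, time variation and nonlinearity do not improve the optimal gain [17], and that gain can be computed from linear matrix inequalities [18]. For finitely many plants and LTI controllers of a fixed order, design is decidable by Tarski's method [19]. The hardness results in [3, 4] concern problems of this decidable kind.

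Blondel and Gevers [20] proved that simultaneous stabilizability of three plants cannot be tested by a fixed finite combination of rational operations and sign tests. That result does not exclude general algorithms. Blondel and Tsitsiklis [21] proved that boundedness of all products of two matrices is undecidable. This concerns an exact threshold, and the underlying joint spectral radius can be approximated. Undecidability of approximation is known for partially observed Markov decision processes [22], where the control selects the transition matrix. To our knowledge, Theorems 1 and 2 are the first such results for optimal disturbance attenuation in finite-dimensional LTI plants.

Two limits of the theorems should be stated. First, the problems are singular: not all of $u$ is penalized directly, and not every measurement is noisy. Weighted sensitivity minimization, as in [1], is also singular, and [18] covers singular problems for one plant. Second, we make no claim about the class of LTI controllers alone, or about nonsmooth switching controllers.

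## 3 Applications to Control Design

By a *design problem* we mean a finite list of plants with the uniform distribution. An algorithm that is given the list can draw as many plant samples as it wishes.

**Corollary 1** *Let $\varepsilon<1/2$ and $\delta<1/2$. No randomized algorithm has the property that, on every design problem, with probability at least $1-\delta$ it stops and returns a rational number $\hat R$ with $|\hat R-R^*|\le\varepsilon$.*

**Proof:** Apply Theorem 1 with $2\eta+\varepsilon<1/2$. A correct output is below $1/2$ if $\mathfrak M$ halts and above $1/2$ otherwise. Simulate the algorithm on all finite strings of random bits, in parallel, until one of these two outcomes has accumulated probability greater than $1/2$. This procedure terminates and decides whether $\mathfrak M$ halts. ∎

Thus the level $\alpha$ in [1] cannot be removed for the class $\mathcal Y$, whatever minimization method and computable stopping rule are used. The number of plant samples is not the obstacle. In Theorem 1, the expected uniform deviation of the empirical risk based on $n$ samples is at most $\frac12\sqrt{5^k/n}$, by the total variation bound on $5^k$ points. This bound does not depend on $\mathfrak M$.

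One might instead try to certify a design by lower bounds, such as those from a hierarchy of convex relaxations. For five plants, let $\gamma^*=\inf_{K\in\mathcal Y}\max_\sigma\gamma(G_\sigma,K)$.

**Corollary 2** *Suppose an algorithm lists rational lower bounds on $\gamma^*$ for any five plants. For every integer $M\ge1$ there are five stable plants with $\gamma^*\ge M$ for which every listed bound is at most $1$.*

**Proof:** Otherwise, for the plants of Theorem 2, some listed bound would exceed $1$ exactly when $\mathfrak M$ does not halt. The non-halting machines would then be recursively enumerable. ∎

Finally, good controllers may exist and yet need uncomputably large amplification.

**Corollary 3** *Fix an integer $M\ge1$. There is no computable function $b$ of five plants with the following property: whenever a modulated controller achieves gain at most $1$ on all five, some linear controller of norm at most $b$ on $L_2(0,1)$ achieves gain at most $M$ on all five.*

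**Proof:** Given in the Appendix.

## 4 Conclusions

Allowing an error in the cost, a probability of failure, and an arbitrarily large fraction of neglected plants does not make robust design decidable. Some restriction on the competing controllers is needed as well, such as the fixed structure or the level $\alpha$ of [1].

Optimal disturbance attenuation is computable for one plant and cannot be approximated within any factor for five. The cases of two, three and four plants are not settled here. In view of Corollary 3, it would also be useful to find the complexity of the problem as a function of a positive penalty on the whole control signal.

## Appendix

We first establish six lemmas.

**Lemma 1** *Given $\mathfrak M$ and a rational $\kappa>0$, one can compute a game that has a perfect strategy if $\mathfrak M$ halts and has $\mathrm{val}^*\le\kappa$ otherwise.*

**Proof:** For $\kappa=1/2$ this is the main theorem of [10], whose completeness part supplies a finite-dimensional strategy that wins with probability exactly $1$.

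The $t$-fold repetition of a game has $t$ independent question pairs, all of which must be won. By [11], if a game has $\mathrm{val}^*\le1/2$ and answers of at most $s$ bits, its $t$-fold repetition has entangled value at most $c\,s\,t^{-1/4}\log t$ for $t\ge2$, with $c$ an absolute constant. Choose $t$ so that this is at most $\kappa$. Tensor powers of a perfect strategy are perfect for the repeated game. ∎

**Lemma 2** *Let $U_{ia},V_{jb}$ be operators on a real Hilbert space with $\sum_aU_{ia}^*U_{ia}\le I$ and $\sum_bV_{jb}V_{jb}^*\le I$. For a Hilbert–Schmidt operator $Z$, put*
$$\mathcal N(Z)^2=\sum_{\text{winning}}\mu(i,j)\|U_{ia}ZV_{jb}\|_{HS}^2 .$$
*Then $\mathcal N$ is a seminorm and $\mathcal N(Z)\le\|Z\|_{HS}$. If $Z$ has finite rank $d\ge1$, some strategy of dimension $d$ wins with probability at least $\mathcal N(Z)^2/\|Z\|_{HS}^2$. For every $Z$, we have $\mathcal N(Z)^2\le\mathrm{val}^*\,\|Z\|_{HS}^2$.*

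**Proof:** The function $\mathcal N$ is the Hilbert norm of a linear image of $Z$, so it is a seminorm. We have
$$\|U_{ia}ZV_{jb}\|_{HS}^2=\operatorname{tr}(Z^*E_{ia}ZF_{jb}),\qquad E_{ia}=U_{ia}^*U_{ia},\quad F_{jb}=V_{jb}V_{jb}^* .$$
Summing over all $a,b$ gives $\mathcal N(Z)\le\|Z\|_{HS}$.

If $Z$ has rank $d$, compress $E_{ia}$ to the range of $Z$ and $F_{jb}$ to $(\ker Z)^\perp$. Both spaces have dimension $d$, and the traces are unchanged. For each question, add $I-\sum_aE_{ia}$ to one of the $E_{ia}$, and do likewise for the $F_{jb}$. No trace decreases. Taking square roots and normalizing $Z$ gives the strategy. The last assertion follows by finite-rank approximation. ∎

In Lemmas 3–5, all signals are restricted to the time interval $[0,1]$. By causality, this restriction does not increase any gain.

**Lemma 3**

1. *A bounded causal linear controller on $[0,1]$ forms a well-posed loop with any plant. If some of its channels are closed through a plant with $w=0$, the result is a bounded causal linear controller for the remaining channels.*
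2. *Consider a nonempty family of plants, in each of which $z$ contains a nonzero multiple of every component of $\Lambda u$. If a smooth controller has gain at most $M$ on all of them, then so does a bounded causal linear controller on $[0,1]$.*

**Proof:** 1. Let $\Gamma$ be the plant's map from $u$ to $y$, extended by zero on the channels left open. It is a convolution with a bounded kernel, so
$$\|\Gamma u\|^2_{L_2(0,t)}\le c\int_0^t\|u\|_{L_2(0,s)}^2\,ds$$
for some $c$. Causality of $K$ and induction give $\|(K\Gamma)^j\|^2\le(c\|K\|^2)^j/j!$. The Neumann series for $(I-K\Gamma)^{-1}$ therefore converges to a bounded causal operator. Both claims follow.

2\. For $w=0$, finite gain gives $z=0$. Hence $u=0$, $x=0$ and $y=0$. The controller state then follows the solution $\zeta^\circ$ of $\dot\zeta=F(t,\zeta,0)$, which is the same for all plants in the family. Let $K^\circ$ be the linearization of the controller along $(\zeta^\circ,0)$.

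Take $w$ continuous on $[0,1]$ and zero afterwards, and apply the disturbance $\beta w$. By differentiable dependence of solutions on parameters, $z/\beta$ converges uniformly on $[0,1]$, as $\beta\to0$, to the response to $w$ under $K^\circ$. That response therefore has norm at most $M\|w\|$. Such $w$ are dense in $L_2(0,1)$. ∎

We shall need the direct sum $G_\sigma^{\oplus J}$ of $J$ copies of $G_\sigma$. It is described by Algorithm 1 with each scalar channel replaced by $\mathcal H=L_2((0,1);\mathbb R^J)$. For matrices of operators on $\mathcal H$, write $\|\cdot\|_2=J^{-1/2}\|\cdot\|_{HS}$. On one channel, $\|\Lambda\|\le1$ and $\|\Lambda\|_2\le1$. Moreover,
$$\|\Lambda^6\|_2^2=\int_0^1(1-t)\frac{t^{10}e^{-2t}}{120^2}\,dt\ge\frac{e^{-2}}{132\cdot120^2}\ge\frac1{4000^2}.\tag{5}$$

**Lemma 4** *Suppose a bounded causal linear controller $\mathbf K$ has gain at most $M$ on $G_1^{\oplus J},\dots,G_4^{\oplus J}$. Let $K$ be its block from the first port to the first port, and let $W=\Lambda K$. Then*
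$$\|W\|\le L,\qquad\|\mathbf K-I_\ell\otimes K\|\le\rho:=3\ell^2M/N .$$

**Proof:** The operator $W$ is a block of the map $w\mapsto\xi$ for $G_1^{\oplus J}$, so $\|W\|\le6M=L$.

Split $\mathbf K$ into blocks $K^{++},K^{+-},K^{-+},K^{--}$. The first two plants give $\|K^{-+}\|,\|K^{+-}\|\le M/N$. The next two then give
$$\|K^{++}\iota-\iota K^{--}\|\le3M/N$$
for both $\iota w=(w,0)$ and $\iota w=(0,w)$.

Write $\approx$ for equality up to $3M/N$ in norm. Reading the last inequalities port by port, we obtain, for $1\le p,q\le m$,
$$K^{++}_{pq}\approx K^{--}_{pq}\approx K^{++}_{p+1,q+1},\qquad K^{++}_{m+1,q}\approx0,\qquad K^{++}_{1,q+1}\approx0 .$$
Every subdiagonal of $K^{++}$ meets its last row, and every superdiagonal meets its first row. Thus a chain of at most $\ell$ such relations links each off-diagonal block of $K^{++}$ or $K^{--}$ to $0$, and each diagonal block to $K$. All $\ell^2$ blocks of $\mathbf K-I_\ell\otimes K$ therefore have norm at most $3\ell M/N$, which gives the bound. ∎

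By step 5 of Algorithm 1, the fifth plant has the form
$$y=R_1\xi+R_2w,\qquad e=R_3u-R_4w .$$
Each row and each column of $R_1$ has at most one nonzero entry, equal to $1$. Each of $R_2$ and $R_3$ has at most $\ell$ nonzero entries, of norm at most $1$. Hence
$$\|R_1\|\le1,\qquad\|R_2\|\le\sqrt\ell,\qquad\|R_3\|\le\sqrt\ell .$$
With $\mathbf W=\Lambda\mathbf K$, the closed-loop map $w\mapsto\Lambda e$ is
$$\Phi(\mathbf W)=R_3\mathbf W(I-R_1\mathbf W)^{-1}R_2-\Lambda R_4 .$$
The wiring ensures that the components of $\Phi(I_\ell\otimes W)$ are exactly the tests (1)–(4), evaluated at the entries of $W$.

**Lemma 5** *Suppose that, for some $J\ge1$, a bounded causal linear controller $\mathbf K$ has gain at most $M$ on all of $G_1^{\oplus J},\dots,G_5^{\oplus J}$. Then $\mathrm{val}^*\ge1/(8L^8)$.*

**Proof:** Take $K$, $W$ and $\rho$ from Lemma 4, and put $\mathbf W_0=I_\ell\otimes W$. The difference
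$$E=\mathbf W-\mathbf W_0=\Lambda(\mathbf K-I_\ell\otimes K)$$
satisfies $\|E\|\le\rho$. Since $\Lambda$ acts here on $\ell r$ channels, also $\|E\|_2\le\sqrt{\ell r}\,\rho$.

Each monomial has at most three variables, so $(R_1\mathbf W_0)^3=0$ and $(\mathbf W_0R_1)^3=0$. The inverses of $I-R_1\mathbf W_0$ and $I-\mathbf W_0R_1$ therefore have norm at most $3L^2$. Since $3L^2\rho\le1/2$, we also have $\|(I-R_1\mathbf W)^{-1}\|\le6L^2$. Next,
$$\Phi(\mathbf W)-\Phi(\mathbf W_0)=R_3(I-\mathbf W_0R_1)^{-1}E\,(I-R_1\mathbf W)^{-1}R_2 .$$
Each component of $\Phi(\mathbf W)$ is $\Lambda$ times an operator of norm at most $M/N$. Every test $\pi$ thus satisfies
$$\|\pi(W)\|_2\le\frac MN+18\ell L^4\sqrt{\ell r}\,\rho\le\frac{55\ell^4rL^4M}{N}\le\theta:=\frac1{20000\,|\mathcal A|L^2}.\tag{6}$$

Now let $Z,U_i,U_i',V_j,V_j'$ denote the diagonal blocks of $W$. Each has norm at most $L$. The operator $Z$ is Hilbert–Schmidt, since it is $\Lambda$ times a bounded operator. By (4), (5) and (6),
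$$\|Z\|_2\ge\|Z\Lambda^2\|_2\ge\frac1{4000}-\theta\ge\frac1{5000}.\tag{7}$$
Tests (1) and (2) give
$$\|U_i'U_iZV_jV_j'-Z\|_2\le(L^2+1)\theta\le\tfrac12\|Z\|_2 .$$
Consequently,
$$\sum_{a,b}\|U_{ia}ZV_{jb}\|_2^2=\|U_iZV_j\|_2^2\ge\frac{\|Z\|_2^2}{4L^4}.$$
If $\mu(i,j)>0$, test (3) shows that the non-winning pairs contribute at most $|\mathcal A|^2\theta^2\le\|Z\|_2^2/(8L^4)$ to this sum.

Define $\mathcal N$ as in Lemma 2, using the operators $U_{ia}/L$ and $V_{jb}/L$. Averaging over $\mu$ gives
$$\mathcal N(Z)^2\ge\frac{\|Z\|_{HS}^2}{8L^8}.\tag{8}$$
Lemma 2 completes the proof. ∎

**Lemma 6** *If the game has a perfect strategy, one modulated controller exponentially stabilizes $G_1,\dots,G_5$ with gain at most $1$.*

**Proof:** *The matrices.* Take a singular value decomposition of the state matrix of a perfect strategy. Absorb its unitary factors into the other matrices, and rescale its largest singular value to $1$. Then replace every complex entry by its real $2\times2$ representation. This gives real $d\times d$ matrices with
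$$\|\hat Z\|=1,\qquad\hat Z\mathbf e_1=\mathbf e_1,\qquad\sum_a\hat U_{ia}^T\hat U_{ia}=I,\qquad\sum_b\hat V_{jb}\hat V_{jb}^T=I,$$
where $\mathbf e_1$ is the first basis vector. Moreover, $\hat U_{ia}\hat Z\hat V_{jb}=0$ for every forbidden tuple.

*The controller.* For a large integer $\nu$, put
$$\lambda(s)=\frac{\nu^2}{s+\nu^2},\qquad g=\Lambda^4,\qquad h=2\lambda^4-\lambda^8,$$
$$\varphi(t)=\big(1,\ \sqrt2\cos\nu^3t,\ \dots,\ \sqrt2\cos(d-1)\nu^3t\big)^T .$$
Regard $\varphi$ as a multiplication operator. For a $d\times d$ matrix $P$ and a stable scalar filter $\psi$ of relative degree at least two, define the compositions
$$\mathsf W[P,\psi]=\varphi^TP\,\psi\,\varphi,\qquad\mathsf K[P,\psi]=(\varphi+\dot\varphi)^TP\,\psi\,\varphi+\varphi^TP\,(s\psi)\,\varphi .$$
The operator $\mathsf K[P,\psi]$ is a modulated controller. The product rule gives $\Lambda\mathsf K[P,\psi]=\mathsf W[P,\psi]$.

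Let $K$ be block diagonal, with the following entries in the positions of $Z,U_{ia},U'_{ia},V_{jb},V'_{jb}$ respectively:
$$\mathsf K[\hat Z,g],\quad\mathsf K[\hat U_{ia},h],\quad\mathsf K[\hat U_{ia}^T,h],\quad\mathsf K[\hat V_{jb},h],\quad\mathsf K[\hat V_{jb}^T,h].$$
We use the controller $I_\ell\otimes K$. With any of the five plants, the closed loop is an acyclic interconnection of stable LTI filters and bounded periodic gains. It is therefore exponentially stable.

*Leakage between carriers.* We estimate norms on $L_2(\mathbb R)$, which bounds the norms on $L_2(0,\infty)$. Constants in $O(\cdot)$ do not depend on $\nu$. On the imaginary axis, $|\Lambda|\le|\lambda|\le1$ and $|s\lambda|\le\nu^2$.

If $|\omega'|\ge\nu^3$, then for every $\omega$ one of $|\omega|$ and $|\omega+\omega'|$ is at least $\nu^3/2$. Thus
$$|\lambda(\mathrm i\omega)\lambda(\mathrm i\omega+\mathrm i\omega')|\le2/\nu,\qquad|\Lambda(\mathrm i\omega)\Lambda(\mathrm i\omega+\mathrm i\omega')|\le2/\nu^3.\tag{9}$$
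The operator $\psi_1e^{\mathrm i\omega't}\psi_2$ has norm $\sup_\omega|\psi_1(\mathrm i\omega+\mathrm i\omega')\psi_2(\mathrm i\omega)|$. The entries of $\varphi\varphi^T-I$ contain only frequencies with $|\omega'|\ge\nu^3$. Hence
$$\|\psi_1(\varphi\varphi^T-I)\psi_2\|=O(\nu^{-q})\quad\text{whenever }|\psi_1|,|\psi_2|=O(|\lambda|^q).\tag{10}$$

Apply (10) with $q=1$ to $\lambda\varphi\varphi^T\lambda^*$ and $\lambda^*\varphi\varphi^T\lambda$. It shows that $\lambda\varphi$ and $\varphi^T\lambda$ have norm at most $1+O(1/\nu)$. We have $|g/\lambda^2|\le1$ and $|h/\lambda^2|\le3$. Also, each of the block rows and block columns of strategy matrices used in $K$ has norm $1$. Therefore
$$\|\Lambda K\|\le3+O(1/\nu)\le4\qquad\text{for large }\nu.\tag{11}$$

*The tests.* Suppose that $|\psi_1|,|\psi_2|=O(|\lambda|^4)$. We have $\|\varphi+\dot\varphi\|_\infty=O(\nu^3)$ and $|s\psi_1|=O(\nu^2|\lambda|^3)$. Apply (10) with $q=4$ to the first term of $\mathsf K$ and with $q=3$ to the second. This gives, in operator norm,
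$$\mathsf K[P_1,\psi_1]\,\mathsf W[P_2,\psi_2]=\mathsf K[P_1P_2,\psi_1\psi_2]+O(1/\nu).\tag{12}$$

Consider the components of the map $w\mapsto e$ for $G_5$. For test (3), two applications of (12) give
$$\mathsf K[\hat U_{ia}\hat Z\hat V_{jb},h^2g]+O(1/\nu)=O(1/\nu).$$

For tests (1) and (2), they give $\mathsf K[\hat Z,(1-h^2)g]+O(1/\nu)$. Since $1-h=(1-\lambda^4)^2$ and $|1-\lambda(\mathrm i\omega)|\le|\omega|/\nu^2$, we have $|1-h^2|\le64\,\omega^2/\nu^4$. Both $(1-h^2)g$ and $s(1-h^2)g$ thus have norm $O(\nu^{-4})$. These components are therefore $O(\nu^3\nu^{-4})+O(1/\nu)=O(1/\nu)$.

For test (4), the component is
$$\big[(\varphi+\dot\varphi)^T\hat Zg+\varphi^T\hat Z(sg)\big]\,\varphi\,\Lambda^2-\Lambda^5 .$$
Here $|g|,|sg|\le|\Lambda|^2$. By the second bound in (9), replacing the last $\varphi$ by $\mathbf e_1$ changes this operator by $O(\nu^3\nu^{-6})$. Since $\hat Z\mathbf e_1=\mathbf e_1$, what remains is $(1+s)g\Lambda^2-\Lambda^5=0$.

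*The gains.* For $G_1,\dots,G_4$ we have $e=0$ and $\|y\|\le\sqrt2\|w\|$. By (11), their gains are at most $4\sqrt2/6<1$.

For $G_5$, each port of $\xi$ has norm at most $4^3\|w\|$, so $c_5\|\xi\|\le\frac12\|w\|$. Also $N\|e\|=O(1/\nu)\|w\|$, because $N$ does not depend on $\nu$. The gain is therefore at most $1$ for large $\nu$. ∎

**Proof of Theorem 2:** Apply Lemma 1 with $\kappa=1/(32L^8)$, where $L=6M$, and run Algorithm 1 on the resulting game. If $\mathfrak M$ halts, Lemma 6 gives part 1.

Suppose a linear or smooth controller has gain at most $M$ on all five plants. Lemma 3 and Lemma 5, with $J=1$, give $\mathrm{val}^*\ge4\kappa$. Hence $\mathfrak M$ halts, which proves part 2. ∎

**Proof of Theorem 1:** By decreasing $\eta$, we may assume that $1/\eta$ is an integer. Take the plants of Theorem 2 with $M=\eta^{-2}$.

By the density Hales–Jewett theorem [12], there is $k=k(\eta)$ such that every subset of $\{1,\dots,5\}^k$ of density at least $\eta$ contains a *combinatorial line*. This means five points $X^1,\dots,X^5$ that agree outside a nonempty set $S$ of coordinates, with $X^\sigma$ equal to $\sigma$ on all of $S$.

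Let $G(X)$ be the direct sum $G_{X_1}\oplus\dots\oplus G_{X_k}$, with its regulated output multiplied by $\eta$. If $\mathfrak M$ halts, the direct sum of $k$ copies of the controller from Lemma 6 proves part 1.

Now suppose a linear or smooth controller satisfies $\gamma(G(X),K)\le1/\eta$ on a set of density at least $\eta$. Choose a combinatorial line in this set. By part 2 of Lemma 3, we may take the controller to be bounded, causal and linear on $[0,1]$.

Close the loops through the summands outside $S$, with their disturbances set to zero. These summands are the same for all five points of the line. By part 1 of Lemma 3, we obtain a single bounded causal linear controller with gain at most $\eta^{-2}=M$ on each of $G_1^{\oplus|S|},\dots,G_5^{\oplus|S|}$. Lemma 5 gives $\mathrm{val}^*\ge4\kappa$, so $\mathfrak M$ halts. This proves part 2.

Finally, part 1 gives $R^*\le\eta$, and part 2 gives $R^*\ge(1-\eta)/(1+\eta)\ge1-2\eta$. ∎

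**Proof of Corollary 3:** Suppose that $b$ exists, and evaluate it on the plants of Theorem 2. If $\mathfrak M$ halts, the proof of Lemma 5 applies with $J=1$ to a controller of norm at most $b$. It gives $Z=\Lambda K_0$ with $\|K_0\|\le b$. By (7) and (8),
$$\|Z\|_{HS}\ge1/5000,\qquad\mathcal N(Z)\ge2\sqrt\kappa\,\|Z\|_{HS}.$$

Let $\Pi$ be the orthogonal projection onto the functions that are constant on each of $d$ equal subintervals of $[0,1]$. As a function of the output time, the kernel of $\Lambda$ takes values in $[0,1]$ and has total variation at most $2$. Hence $\|(I-\Pi)\Lambda\|_{HS}^2\le2/d$. For $d=\lceil2\cdot10^8b^2/\kappa\rceil$, it follows that $\|Z-\Pi Z\|_{HS}\le\frac12\sqrt\kappa\,\|Z\|_{HS}$. Therefore
$$\mathcal N(\Pi Z)\ge\tfrac32\sqrt\kappa\,\|Z\|_{HS}>\sqrt\kappa\,\|\Pi Z\|_{HS}.$$
By Lemma 2, some strategy of dimension at most $d$ wins with probability greater than $\kappa$.

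If $\mathfrak M$ does not halt, there is no such strategy. For a given $d$, its existence is decidable by [19]. Since $d$ is computable, this would decide the halting problem. ∎
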